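# Recorded Ties Correct for Informative Censoring: Identification and Minimax Rates for Heterogeneous Survival Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners for heterogeneous treatment effects (HTEs) on survival usually assume non-informative censoring, and they are biased when an unobserved frailty drives both the event and dropout. The data model of Frauen et al. (2025) contains a variable that most models omit: it records whether the event and dropout occur in the same period. We show that these recorded ties can replace the independence assumption. We allow an unknown frailty distribution, or an unknown Archimedean copula, together with nonparametric hazards. All of these may depend on covariates and treatment. For $n$ patients and $K\ge2$ periods, we obtain three results. (i) Ties determine the survival probability up to order $K^{-s}$ if the frailty has $s\ge 2$ moments or the generator has $s+2$ derivatives, and up to $e^{-\Theta(K)}$ for light-tailed frailties. Without ties, the uncertainty is of order one. (ii) An explicit correction of the Kaplan–Meier formula yields a model-agnostic orthogonal learner. (iii) For smooth generators and $\gamma$-smooth dependence on $d$ covariates, the minimax error is of exact order $\min\{1,\,K^{-s}+(K/n)^{\gamma/(2\gamma+d)}\}$. Uniformly consistent estimation is therefore possible exactly when $K\to\infty$ and $K/n\to0$.

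## 1 Introduction

Treatment decisions in oncology and other fields depend on how a therapy changes the survival probability of a particular patient. Such HTEs must be estimated from censored data. Frauen, Schröder, Hess and Feuerriegel [1] developed a toolbox of orthogonal learners for this task, assuming that event and censoring times are independent given covariates and treatment.

Independence fails if, for example, frail patients both progress earlier and withdraw earlier. In continuous time, the observed time and its cause cannot even reveal this failure [2]. Common remedies specify the copula, restrict the marginal distributions, or restrict how covariates act.

The setting of [1] has an unusual feature. Time is discrete, and event and dropout have separate indicators. We therefore see when both occur in the same period, as when one visit finds tumor progression and also a toxicity that forces withdrawal. In [1], the second indicator is used for the censoring hazard. We ask a different question: *once ties are recorded, is non-informative censoring still needed?*

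There are three challenges. ① **Too few equations:** each period gives one tie probability, whereas the frailty distribution is infinite-dimensional. ② **Scarce ties:** more periods give more equations, but only about $n/K$ patients are tied. ③ **Nuisance estimation:** the tie hazard of a single period is of order $K^{-2}$ and is hard to learn.

Our **contributions** are as follows. (1) We construct a tie-corrected identification formula, and we bound the remaining non-identification from above and below. (2) We derive an orthogonal learner from the formula. (3) We determine the minimax rate jointly in $n$ and $K$ for smooth generators. For frailty models, we determine it whenever the sampling error is at least $K^{-s}$.

## 2 Related work

| Approach | Dependence | Margins | Additional requirement |
|---|---|---|---|
| Orthogonal survival learners [1] | independence | nonparametric | none |
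| Copula-graphic estimators [3, 4] | known copula | nonparametric | none |
| Czado and Van Keilegom [5] | parametric copula | parametric | none |
| Tedesco [6] | unknown Archimedean | nonparametric | excluded covariate |
| **This paper** | unknown Archimedean | nonparametric | recorded ties, growing $K$ |

**Orthogonal learning of HTEs.** Our learner uses the two-stage design of the DR-learner [7] and the notion of orthogonality in [8]. Survival versions such as [1] assume independent censoring. Wang et al. [9] allow informative censoring and learn bounds on the HTE. Their width depends on the censoring probability and a sensitivity function, and does not vanish with more data.

**Identification under informative censoring.** Besides the approaches in the table, dependent competing risks can be identified through structured covariate effects [10, 11]. The closest result in generality is that of Tedesco [6]. It identifies an unspecified Archimedean generator and both margins from a covariate that affects censoring only, and it lists convergence rates as open. Simultaneous events also appear in the max-stable model of [12], which uses a single event indicator.

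**Ties and local dependence.** Crowder [13] observed that independence of competing risks can be assessed when times are discrete and simultaneous failures are seen. For bivariate survival data, Oakes [14] showed that a local measure of dependence, the cross-ratio, determines an Archimedean generator. Our starting point combines these ideas: ties reveal averages of local dependence along the diagonal. We invert these averages by piecewise polynomial collocation, a standard tool for differential equations [15].

**Research gap:** To our knowledge, recorded ties have not been used to recover a survival probability when both the generator and the margins are nonparametric. We know of no earlier identification bounds or minimax rates for this problem, even without covariates.

## 3 Problem setup

**Data:** There are $K\ge2$ periods. Each patient has covariates $X\in[0,1]^d$ (we allow $d=0$), a treatment $A\in\{0,1\}$, and event and censoring times $T,C\in\{1,\dots,K,\infty\}$. The value $\infty$ means "not during the study". As in [1], we observe $n$ independent copies of
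$$Z=(X,A,\widetilde T,\Delta^S,\Delta^G),\qquad \widetilde T=\min\{T,C\},\quad \Delta^S=\mathbf 1(T\le C),\quad \Delta^G=\mathbf 1(T\ge C).$$
A *tie* is the event $T=C\le K$.

**Key definitions:** Let $\pi(x)=\mathbb P(A=1\mid X=x)$. The following quantities are conditional on $X=x$ and $A=a$, which we often suppress. Given $\widetilde T\ge i$, let $\lambda^S_i$, $\lambda^G_i$ and $\lambda^{SG}_i$ be the probabilities of $T=i$, of $C=i$, and of $T=C=i$. All three are observable. Put $p_i=\mathbb P(\widetilde T>i)$ and define the normalized hazards
$$z_i=(z_i^S,z_i^G,z_i^{SG})=(K\lambda_i^S,\;K\lambda_i^G,\;K^2\lambda_i^{SG}),\qquad z=(z_1,\dots,z_K).$$

**Causal estimand:** With potential event times $T(a)$, the target is
$$\tau(x)=\mathbb P(T(1)>K\mid X=x)-\mathbb P(T(0)>K\mid X=x).$$

**Identifiability:** Fix a constant $B$.

**Assumption 3.1 (Causal assumptions).** We have $T=T(A)$, $A\perp(T(0),T(1))\mid X$, and $1/B\le\pi\le1-1/B$.

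It follows that $\tau(x)=S(x,1)-S(x,0)$, where $S(x,a)=\mathbb P(T>K\mid X=x,A=a)$.

**Assumption 3.2 (Informative censoring).** For each $(x,a)$ there are an increasing function $\Psi$ with $\Psi(0)=0$ and numbers $\alpha_i,\beta_i\in[1/(BK),B/K]$ such that
$$\mathbb P(T>i,\,C>j)=\exp\{-\Psi(u_i+v_j)\},\qquad 0\le i,j\le K,\tag{1}$$
where $u_i=\sum_{l\le i}\alpha_l$ and $v_j=\sum_{l\le j}\beta_l$.

Write $w_i=u_i+v_i$ and $\psi=e^{-\Psi}$. The function $\psi$ is the Archimedean generator, and $\Psi(w)=w$ gives independence. The increments $\alpha_i,\beta_i$ need not vary smoothly over time. We consider three classes of laws of the form (1).

- **Smooth generators** $\mathcal A_s$, $s>0$: on $[0,w_K]$, we have $\Psi'\ge1/B$ and $\|\Psi'\|_{C^{s+1}}\le B$.
- **Frailties with $s$ moments** $\mathcal F_s$, $s\ge2$: $\psi(w)=\mathbb Ee^{-Uw}$ for some $U\ge0$ with $\mathbb EU\ge1/B$ and $\mathbb EU^s\le B$.
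- **Light-tailed frailties** $\mathcal F_{\exp}$: the same, with $\mathbb Ee^{U/B}\le B$ in place of $\mathbb EU^s\le B$.

In the frailty classes, $T$ and $C$ are independent given $U$, and $U$ multiplies both cumulative hazards. The distribution of $U$ may be discrete or continuous. After enlarging $B$, every $\mathcal F_s$ contains $\mathcal F_{\exp}$.

**Conventions:** $C^r$ is the Hölder space with $\lceil r\rceil-1$ derivatives. We take $B$ above a threshold that depends only on $s$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters of the classes and of the construction, never on $n$ or $K$. By Lemma A.1, there is a constant $L$ such that every $z_i$ lies in the box $\mathcal Z=[1/L,L]^2\times[0,L]$.

## 4 Background on informative censoring and ties

**What the data reveal:** Define
$$h_i^S=-\log(1-\lambda_i^S),\qquad h_i^G=-\log(1-\lambda_i^G),\qquad h_i=-\log(1-\lambda_i^S-\lambda_i^G+\lambda_i^{SG}),$$
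and $y_i=h_1+\dots+h_i=-\log p_i$. Let $\chi=\Psi^{-1}$. Evaluating (1) at $(i,i-1)$, $(i-1,i)$ and $(i,i)$ gives
$$\chi(y_{i-1}+h_i^S)=w_{i-1}+\alpha_i,\qquad \chi(y_{i-1}+h_i^G)=w_{i-1}+\beta_i,\qquad \chi(y_i)=w_i.\tag{2}$$
Knowing the observed law is equivalent to knowing the values of $\psi$ at the $3K$ right-hand sides.

**Why existing learners are biased:** Summing the first identity over $i$ gives the copula-graphic formula [3, 4]:
$$\chi(-\log S)=u_K=\sum_{i=1}^K\{\chi(y_{i-1}+h_i^S)-\chi(y_{i-1})\}.\tag{3}$$
The learners of [1] target the Kaplan–Meier product $\prod_i(1-\lambda_i^S)$. This is what (3) gives if $\chi$ is taken to be linear.

**What ties add:** For a function $f$, put
$$D_if=f(y_i)-f(y_{i-1}+h_i^S)-f(y_{i-1}+h_i^G)+f(y_{i-1}).$$
Since $w_i=w_{i-1}+\alpha_i+\beta_i$, equation (2) implies the *tie equations*
$$D_i\chi=0,\qquad i=1,\dots,K.\tag{4}$$
They are linear in the unknown $\chi$, and all their evaluation points are observable.

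## 5 A tie-corrected identification formula

**Overview:** We solve (4) locally, join the local solutions, and insert the result into (3). Fix an integer $m>s$.

① **Local solution.** Split the periods into consecutive blocks $\mathcal B_1,\dots,\mathcal B_J$ with sizes between $m$ and $2m-1$. Let $Y_0=0$, $Y_j=y_{\max\mathcal B_j}$ and $I_j=[Y_{j-1},Y_j]$. Let $q_j$ be the polynomial of degree at most $|\mathcal B_j|+1$ satisfying
$$q_j(Y_{j-1})=0,\qquad q_j'(Y_{j-1})=1,\qquad D_iq_j=0\quad(i\in\mathcal B_j).$$

② **Joining the pieces.** Put $\sigma_0=1$ and $\sigma_j=\prod_{l\le j}q_l'(Y_l)$. Define a $C^1$ function $\hat\chi$ by
$$\hat\chi(0)=0,\qquad \hat\chi'=\sigma_{j-1}q_j'\ \text{ on } I_j.\tag{5}$$

③ **Corrected survival probability.** Set
$$\hat u=\sum_{i=1}^K\{\hat\chi(y_{i-1}+h_i^S)-\hat\chi(y_{i-1})\},\qquad \Phi(z)=\exp\{-\hat\chi^{-1}(\hat u)\}.\tag{6}$$

**Theorem 5.1.** *There is a constant $K_0$ such that $\Phi$ is well defined on $\mathcal Z^K$ for all $K\ge K_0$. For every law in $\mathcal A_s$ or $\mathcal F_s$,*
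$$|\Phi(z)-S|\lesssim K^{-s}.$$
*If $\lambda_i^{SG}=\lambda_i^S\lambda_i^G$ for all $i$, then $\Phi(z)=\prod_i(1-\lambda_i^S)$.*

*Proof.* See Appendix A.2.

Under independent censoring, $\Phi$ is thus exactly the identification formula of [1]. Under any frailty with finite variance, its error is $O(K^{-2})$.

*Could another formula do better?* For a class $\mathcal M$, let $W_K(\mathcal M)$ be the supremum of $|S-\tilde S|$ over pairs of laws in $\mathcal M$ that give the same distribution of $(\widetilde T,\Delta^S,\Delta^G)$. This is the worst-case width of the identified set.

**Theorem 5.2.** *For all $K\ge2$:*

1. $W_K(\mathcal A_s)\asymp K^{-s}$.
2. $K^{-s-6/B}\lesssim W_K(\mathcal F_s)\lesssim K^{-s}$.
3. $e^{-c_1K}\lesssim W_K(\mathcal F_{\exp})\lesssim e^{-c_2K}$ *for constants* $c_1,c_2>0$.
4. *If only $(\widetilde T,\Delta^S)$ is observed, the corresponding width is of order one in all three classes.*

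*Proof.* See Appendix A.3.

In part 2, the exponent $s$ is therefore the largest that is valid for every $B$. Moments of the frailty play the same role as derivatives of the generator.

## 6 Tie-corrected orthogonal survival learners

**Orthogonal loss.** Let $K\ge K_0$. The nuisance functions are $\eta=(\pi,z(\cdot,1),z(\cdot,0))$. They can be fitted with any probabilistic classifier and then clipped to $[1/B,1-1/B]$ and $\mathcal Z^K$. Put
$$N_i=\mathbf 1(\widetilde T=i)\,(K\Delta^S,\;K\Delta^G,\;K^2\Delta^S\Delta^G).$$
Let $\nabla_i$ denote the gradient in $z_i$, and compute $p_{i-1}=e^{-y_{i-1}}$ from $z$. Define the pseudo-outcome
$$\varphi(Z,\eta)=\tau^\Phi(X)+\frac{A-\pi(X)}{\pi(X)(1-\pi(X))}\sum_{i=1}^K\nabla_i\Phi(z(X,A))\cdot\frac{N_i-\mathbf 1(\widetilde T\ge i)\,z_i(X,A)}{p_{i-1}(X,A)},$$
where $\tau^\Phi(x)=\Phi(z(x,1))-\Phi(z(x,0))$. The second stage minimizes the empirical version of
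$$\mathcal L(g,\hat\eta)=\mathbb E\big[(\varphi(Z,\hat\eta)-g(X))^2\big].$$

Write $\|v\|_k^k=K^{-1}\sum_i|v_i|^k$ for $k=1,2$. We measure the nuisance error by
$$r(x)^2=(\hat\pi(x)-\pi(x))^2+\sum_{a=0,1}\|\hat z(x,a)-z(x,a)\|_2^2.$$
Fix a point $x_0$, a smoothness $\gamma>0$ and a constant $B'\ge2L$. Put $\kappa=\gamma/(2\gamma+d)$.

**Theorem 6.1.** *Let Assumption 3.1 hold, with all conditional laws in $\mathcal A_s$ or $\mathcal F_s$. For every fixed clipped $\hat\eta$,*
$$\big|\mathbb E[\varphi(Z,\hat\eta)\mid X]-\tau^\Phi(X)\big|\lesssim r(X)^2,\qquad \mathbb E[\varphi(Z,\hat\eta)^2\mid X]\lesssim K.\tag{7}$$
*In particular, $\mathcal L$ is Neyman-orthogonal at every $g$.*

*Suppose also that $X$ has a density with values in $[1/B,B]$, that $\|\tau\|_{C^\gamma}\le B'$, and that $\hat\eta$ is fitted on an independent sample. Then a local polynomial second stage satisfies*
$$\mathbb E|\hat\tau(x_0)-\tau(x_0)|\lesssim K^{-s}+(K/n)^\kappa+\mathbb E\sup_xr(x)^2.$$

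*Proof.* See Appendix A.4.

**Minimax rate.** We now ask whether the first two terms are necessary. Let $\mathcal P(\mathcal M)$ consist of the distributions such that Assumption 3.1 holds, all conditional laws lie in $\mathcal M$, the density of $X$ has values in $[1/B,B]$, and every coordinate of $z(\cdot,a)$ has $C^\gamma$ norm at most $B'$. Define
$$R_{n,K}(\mathcal M)=\inf_{\hat\tau}\sup_{\mathcal P(\mathcal M)}\mathbb E|\hat\tau-\tau(x_0)|.$$

**Theorem 6.2.** *For all $n,K\ge2$,*
$$R_{n,K}(\mathcal A_s)\asymp\min\{1,\;K^{-s}+(K/n)^\kappa\},$$
$$\min\{1,\;K^{-s-6/B}+(K/n)^\kappa\}\lesssim R_{n,K}(\mathcal F_s)\lesssim\min\{1,\;K^{-s}+(K/n)^\kappa\}.$$
*If $\Delta^G$ is not observed, both minimax risks are of order one.*

*Proof.* See Appendix A.5.

The effective sample size is $n/K$, the order of the number of ties. For example, take no covariates and an arbitrary frailty with bounded second moment. The minimax rate is then exactly $\sqrt{K/n}$ throughout $n^{1/5}\le K\le n$.

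Theorem 6.2 needs no assumption on nuisance rates. It also covers $\sqrt n\ll K\ll n$, where most periods contain no tie. The estimator that attains it pools ties across periods when estimating the slopes $\sigma_j$.

## 7 Example

Lemma A.3 gives a family of gamma frailty models, indexed by the frailty variance $\theta\in[0,1]$, in which the law of $(\widetilde T,\Delta^S)$ does not depend on $\theta$. Take $K=5$, with $\theta=1$ under treatment and $\theta=0$ under control.

The treated arm has $h_i^S=0.2$, $h_i^G\approx0.2393$ and $h_i=0.4$. With the simplest blocks, of one period each, $q_j(Y_{j-1}+y)\approx y+0.6275y^2$. Evaluating the population formulas gives:

| | Treated | Control | Effect |
|---|---|---|---|
| True survival probability | 0.258 | 0.368 | −0.110 |
| Kaplan–Meier product | 0.368 | 0.368 | 0 |
| Tie-corrected formula (6) | 0.257 | 0.368 | −0.111 |

The correction does not use the fact that the frailty is gamma distributed.

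## Appendix A: Proofs

Throughout, $\epsilon=1/K$, and $c$ denotes a sufficiently small positive constant.

### A.1 Auxiliary lemmas

**Lemma A.1.** *In $\mathcal A_s$ and $\mathcal F_s$, we have $\Psi'\asymp1$ and $|\Psi''|\lesssim1$ on $[0,w_K]$. Moreover, $p_K\gtrsim1$, and $z\in\mathcal Z^K$ for a suitable $L$. In $\mathcal A_s$, $\|\chi\|_{C^{s+2}}\lesssim1$. In $\mathcal F_s$, $\|\chi\|_{C^s}\lesssim1$ and $|\chi^{(k)}(y)|\lesssim y^{s-k}$ for each fixed integer $k>s$.*

*Proof.* For $\mathcal A_s$, the claims on $\Psi$ and $\chi$ follow from the definition and the inverse function rule.

For $\mathcal F_s$, Jensen's inequality under the law of $U$ and under its size-biased law gives
$$\psi(w)\ge e^{-w\mathbb EU},\qquad -\psi'(w)\ge \mathbb EU\cdot e^{-w\mathbb EU^2/\mathbb EU}.$$
Both are bounded below on $[0,2B]$. From $\psi^{(k)}(w)=\mathbb E[(-U)^ke^{-Uw}]$ we obtain $\|\psi\|_{C^s}\lesssim1$ and $|\psi^{(k)}(w)|\lesssim w^{-(k-s)_+}$. This proves the claims on $\Psi$ and the bound $\|\chi\|_{C^s}\lesssim1$.

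Next, $\chi'(y)=-\psi(w)/\psi'(w)$ at $w=\chi(y)\asymp y$. By induction, $\chi^{(k)}$ is a finite sum of products $\prod_l\psi^{(k_l)}(w)$ with $k_l\ge2$ and $\sum_l(k_l-1)\le k-1$. The coefficients are polynomials in $\psi$ and $1/\psi'$. For $k>s$ we have $\sum_l(k_l-s)_+\le k-s$, which gives the bound on $\chi^{(k)}$.

Finally, (2) gives $h_i^S,h_i^G,h_i\asymp\epsilon$, and
$$e_i:=h_i^S+h_i^G-h_i=-\int_0^{\alpha_i}\!\!\int_0^{\beta_i}\Psi''(w_{i-1}+t+t')\,dt'\,dt=O(\epsilon^2).$$
Hence $\lambda_i^{SG}=\lambda_i^S\lambda_i^G+(1-\lambda_i^S)(1-\lambda_i^G)(\exp(e_i)-1)=O(\epsilon^2)$. ∎

Consider a block $\mathcal B_j$ of size $k$. Call a quantity *local* if it is a real-analytic function of $((z_i)_{i\in\mathcal B_j},\epsilon)$ near $\mathcal Z^k\times[0,1/K_0]$, and this function depends only on $k$ and on positions within the block. Its derivatives of any fixed order are then bounded uniformly in $j$ and $K$. Call it *tie-free* if, in addition, it does not depend on the coordinates $z_i^{SG}$ when $\epsilon=0$. On $I_j$ we use the variable $\xi=(y-Y_{j-1})/\epsilon$, and we put $\mathcal Q_k=\operatorname{span}\{\xi^2,\dots,\xi^{k+1}\}$.

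**Lemma A.2.** *For a suitable $K_0$, all $K\ge K_0$ and all $z\in\mathcal Z^K$:*

*(a) The quantities $h_i^S/\epsilon$, $h_i^G/\epsilon$ and $h_i/\epsilon$ are tie-free and of order one, and $h_i^S,h_i^G<h_i$.*

*(b) The map $Q\mapsto(D_iQ)_{i\in\mathcal B_j}$ from $\mathcal Q_k$ to $\mathbb R^k$ has a uniformly bounded inverse.*

*(c) We have $q_j=\epsilon\xi+\epsilon^2Q_j(\xi)$ with $Q_j\in\mathcal Q_k$. The coefficients of $Q_j$ are local, and at $\epsilon=0$ they are affine in the tie coordinates. Moreover, $\sigma_j\asymp1$ and $\hat\chi'\asymp1$.*

*Proof.* The three quantities in (a) extend analytically to $\epsilon=0$, with values $z_i^S$, $z_i^G$ and $z_i^S+z_i^G$. This proves (a).

In the variable $\xi$, the functional $D_i$ at $\epsilon=0$ is
$$D_iQ=\int_0^{z_i^S}\!\!\int_0^{z_i^G}Q''(\xi_{i-1}+t+t')\,dt'\,dt,$$
where the $\xi_i$ are the rescaled period endpoints. If all $k$ integrals vanish, then $Q''$ has a zero in each of the $k$ disjoint intervals $(\xi_{i-1},\xi_i)$. Its degree is at most $k-1$, so $Q=0$. Compactness of $\mathcal Z^k$ extends invertibility, uniformly, to small $\epsilon$. This proves (b).

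The equations $D_iq_j=0$ read $D_iQ_j=e_i/\epsilon^2$, where
$$\frac{e_i}{\epsilon^2}=\frac1{\epsilon^2}\log\Big(1+\epsilon^2\frac{z_i^{SG}-z_i^Sz_i^G}{(1-\epsilon z_i^S)(1-\epsilon z_i^G)}\Big).$$
This is local and equals $z_i^{SG}-z_i^Sz_i^G$ at $\epsilon=0$. There the matrix of the system does not involve the tie coordinates, which proves the claims on $Q_j$. Finally, $q_j'=1+O(\epsilon)$ and $J\le K$, so $\sigma_j\asymp1$ and $\hat\chi'\asymp1$. ∎

**Lemma A.3.** *For every $K\ge2$ there is a family of laws indexed by $\theta\in[0,1]$, contained in all three classes, with the following properties.*

*(a) The law of $(\widetilde T,\Delta^S)$ does not depend on $\theta$.*

*(b) The survival probabilities satisfy $S_0-S_\theta\gtrsim\theta$.*

*(c) The laws $P_\theta$ of $(\widetilde T,\Delta^S,\Delta^G)$ satisfy $\mathrm{KL}(P_\theta\|P_0)\lesssim\epsilon\theta^2$.*

*(d) Each derivative of $\theta\mapsto z_i$ is bounded uniformly in $i$ and $K$.*

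*Proof.* Take a gamma frailty with mean one and variance $\theta$, so that $\chi(y)=(e^{\theta y}-1)/\theta$. At $\theta=0$ this means $\chi(y)=y$. Set
$$\alpha_i=\chi((2i-1)\epsilon)-\chi((2i-2)\epsilon),\qquad \beta_i=\chi(2i\epsilon)-\chi((2i-1)\epsilon).$$
These lie in $[\epsilon,e^2\epsilon]$, and the remaining class conditions hold for large $B$. By (2), $h_i^S=\epsilon$ and $h_i=2\epsilon$, which gives (a).

Summing a geometric series gives $1+\theta u_K=(e^{2\theta}+e^{\theta\epsilon})/(1+e^{\theta\epsilon})$. Therefore
$$-\log S_\theta=1+\frac1\theta\log\frac{\cosh(\theta-\theta\epsilon/2)}{\cosh(\theta\epsilon/2)}=1+\int_{\epsilon/2}^{1-\epsilon/2}\tanh(\theta t)\,dt,$$
which gives (b).

Again by (2), $h_i^G=\epsilon H(\theta\epsilon)$, where $H(t)=t^{-1}\log(1+e^{2t}-e^t)$ is analytic with $H(0)=1$. Thus $z_i$ is analytic in $(\theta,\epsilon)\in[0,1]^2$, which gives (d).

Given $(\widetilde T,\Delta^S)$, the indicator $\Delta^G$ is random only if $\widetilde T\le K$ and $\Delta^S=1$. It is then Bernoulli with parameter
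$$b_\theta=1-\frac{e^{-h_i^G}-e^{-2\epsilon}}{1-e^{-\epsilon}}.$$
Here $b_0=1-e^{-\epsilon}$ and $|b_\theta-b_0|\lesssim\theta\epsilon$. The divergence is at most $(b_\theta-b_0)^2/\{b_0(1-b_0)\}\lesssim\epsilon\theta^2$. ∎

### A.2 Proof of Theorem 5.1

By Lemma A.2, $\hat\chi$ is increasing and $0<\hat u<\hat\chi(y_K)$, so $\Phi$ is well defined. If $\lambda_i^{SG}=\lambda_i^S\lambda_i^G$ for all $i$, then every $e_i$ vanishes and $\hat\chi(y)=y$. This gives the product formula.

**Step 1: local error.** Let $P_j$ be a Taylor polynomial of $\chi$ at $Y_{j-1}$, of degree between $1$ and $m+1$. Put $E_j=\sup_{I_j}|\chi'-P_j'|$. The polynomial
$$R_j=P_j-\chi(Y_{j-1})-\chi'(Y_{j-1})q_j$$
belongs to $\mathcal Q_k$. By (4), $|D_iR_j|=|D_i(P_j-\chi)|\lesssim\epsilon E_j$ for $i\in\mathcal B_j$. By Lemma A.2(b), its coefficients in $\xi$ are $O(\epsilon E_j)$, so its derivative in $y$ is $O(E_j)$. Hence
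$$\chi'=\chi'(Y_{j-1})q_j'+O(E_j)\quad\text{on }I_j.$$
By (5), the continuous ratio $\chi'/\hat\chi'$ therefore varies by $O(E_j)$ on $I_j$.

**Step 2: global error.** Formula (3) is unchanged if $\chi$ is multiplied by a constant. We match slopes at the right endpoint, so that an error in an early block affects only a short interval. With $\rho=\chi'(y_K)/\hat\chi'(y_K)$,
$$\int_0^{y_K}|\chi'-\rho\hat\chi'|\lesssim\epsilon\sum_l\sum_{j\ge l}E_j=\epsilon\sum_jjE_j=:\mathcal E.$$
Let $y^*=\hat\chi^{-1}(\hat u)$. Both $|u_K-\rho\hat u|$ and $|\chi(y^*)-\rho\hat u|$ are bounded by this integral. Since $u_K=\chi(-\log S)$ and $\chi'\gtrsim1$, we obtain $|\Phi(z)-S|\lesssim\mathcal E$.

**Step 3: the two classes.** In $\mathcal A_s$, use degree $\lceil s\rceil+1$. Then $E_j\lesssim\epsilon^{s+1}$, so $\mathcal E\lesssim\epsilon^s$.

In $\mathcal F_s$, use degree $\lceil s\rceil-1$ for $j=1$ and degree $m+1$ for $j\ge2$. Lemma A.1 gives $E_1\lesssim\epsilon^{s-1}$ and $E_j\lesssim\epsilon^{m+1}(j\epsilon)^{s-m-2}$. Since $m>s$,
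$$\mathcal E\lesssim\epsilon^s\sum_{j\ge1}j^{s-m-1}\lesssim\epsilon^s.\qquad∎$$

### A.3 Proof of Theorem 5.2

The upper bounds in parts 1 and 2 follow from Theorem 5.1, and they are trivial for $K<K_0$. Part 4 follows from Lemma A.3(a,b).

**Lower bound in part 1.** The first law is independent with $\alpha_i=\beta_i=\epsilon$, so $S=e^{-1}$. For the second, let $\delta=c\epsilon^s$ and
$$\chi(y)=y+\delta\{y^2+\epsilon^2\sin^2(\pi Ky/2)\},\qquad 0\le y\le2,$$
where $\pi$ is the circle constant. Then $\|\chi-\mathrm{id}\|_{C^{s+2}}\lesssim c$. For small $c$, the inverse $\Psi$ satisfies the bounds of $\mathcal A_s$, and $e^{-\Psi}$ is convex and decreasing. Thus (1) defines a probability law.

The increments of $\chi$ over $[(2i-2)\epsilon,(2i-1)\epsilon]$ and over $[(2i-1)\epsilon,2i\epsilon]$ both equal $\epsilon+\delta\epsilon^2(4i-2)$. Take this value for $\alpha_i$ and $\beta_i$. By (2), $h_i^S=h_i^G=\epsilon$ and $h_i=2\epsilon$, so the two observed laws coincide. However, $u_K=1+2\delta$, while $\chi(1)\le1+5\delta/4$. Hence $-\log\tilde S-1\gtrsim\delta$.

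**Lower bound in part 2.** Let $\nu=1/B$. Consider the increments $\alpha_1=\nu\epsilon$, $\beta_1=2\nu\epsilon$, and $\alpha_i=\beta_i=\epsilon$ for $i\ge2$. In units of $\epsilon$, the arguments of $\psi$ that determine the observed law and $S$ are $\nu$, $2\nu$, and the elements of
$$\Lambda=\{k+3\nu:0\le k\le2K-2\}\cup\{K-1+\nu\}.$$
Define
$$F(\xi)=\frac{\xi}{(\xi+1)^4}\prod_{\zeta\in\Lambda}\frac{\zeta-\xi}{\zeta+2\nu+\xi},\qquad F_1=(\xi-2\nu)F,\qquad F_2=(\xi-\nu)F.$$
Each factor of the product has modulus at most one on $\operatorname{Re}\xi\ge-\nu$. Hence $|F_l(\xi)|\lesssim(1+|\xi|)^{-2}$ there. Laplace inversion along $\operatorname{Re}\xi=-\nu$ gives
$$F_l(\xi)=\int_0^\infty e^{-\xi t}f_l(t)\,dt\quad(\xi\ge0),\qquad |f_l(t)|\lesssim e^{-\nu t},$$
with real $f_l$. Also $\int f_l=F_l(0)=0$, and
$$|F_1(\nu)|,\ |F_2(2\nu)|\ \gtrsim\ \prod_{k=0}^{2K-2}\frac{k+\nu}{k+7\nu}\ \gtrsim\ K^{-6\nu}.\tag{8}$$

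Let $\delta=cK^{-s}$ and $|a_1|,|a_2|\le\delta$. Take the two nonnegative densities
$$\delta(|f_1|+|f_2|)\qquad\text{and}\qquad\delta(|f_1|+|f_2|)+a_1f_1+a_2f_2,$$
which have equal mass. Push them forward by $t\mapsto Kt$, and put the remaining probability at $U=1$. For small $c$, both frailties satisfy $\mathbb EU\ge1/2$ and $\mathbb EU^s\le1+O(c)\le B$. Their Laplace transforms are related by
$$\tilde\psi(w)=\psi(w)+a_1F_1(Kw)+a_2F_2(Kw),$$
so they agree on $\epsilon\Lambda$.

Use the increments above with $\tilde\psi$. With $\psi$, change only the first pair, to $(\nu\epsilon+\iota,\,2\nu\epsilon-\iota)$. The observed laws coincide if
$$a_1=\frac{\psi(\nu\epsilon+\iota)-\psi(\nu\epsilon)}{F_1(\nu)},\qquad a_2=\frac{\psi(2\nu\epsilon-\iota)-\psi(2\nu\epsilon)}{F_2(2\nu)}.$$
This choice is not circular, because $\psi$ does not depend on $a_1,a_2$. Let $\iota$ be a small constant multiple of $\delta K^{-6\nu}$. Then the increments remain admissible, and (8) gives $|a_l|\le\delta$. With $u=(K-1+\nu)\epsilon$,
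$$\tilde S-S=\psi(u)-\psi(u+\iota)\gtrsim K^{-s-6/B}.$$

**Upper bound in part 3.** Take two laws in $\mathcal F_{\exp}$ with the same observed distribution, and put $\omega=\tilde\psi^{-1}\circ\psi$ on $[0,w_K]$.

Both transforms are holomorphic and bounded by $B$ on $\operatorname{Re}w>-1/B$. By Lemma A.1 and Cauchy's estimates, $\operatorname{Re}(-\tilde\psi')\ge c$ on a convex neighborhood of $[0,\tilde w_K]$ of fixed radius. There $|\tilde\psi(w)-\tilde\psi(w')|\ge c|w-w'|$. So $\tilde\psi$ is injective there, and its image contains a neighborhood of $[p_K,1]$ of fixed radius. Consequently, $\omega$ and $\omega''$ are holomorphic and uniformly bounded on a neighborhood of $[0,w_K]$ of fixed radius.

By (2),
$$\omega(w_i)-\omega(w_{i-1}+\alpha_i)-\omega(w_{i-1}+\beta_i)+\omega(w_{i-1})=0.$$
The left side is a double integral of $\omega''$, so $\omega''$ has a zero in each interval $(w_{i-1},w_i)$.

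Rescale $[0,w_K]$ to $[0,1]$, and map a fixed convex neighborhood conformally onto the unit disc. The segment is sent to a fixed compact set. On this set, each Blaschke factor with a zero in the set has modulus at most $e^{-c_2}<1$. Dividing out the $K$ zeros and applying the maximum principle gives $|\omega''|\lesssim e^{-c_2K}$ on $[0,w_K]$.

Thus $\omega'$ is constant up to $O(e^{-c_2K})$, and
$$\tilde u_K=\sum_i\{\omega(w_{i-1}+\alpha_i)-\omega(w_{i-1})\}=\omega(u_K)+O(e^{-c_2K}).$$
Applying the Lipschitz function $\tilde\psi$ gives $|\tilde S-S|\lesssim e^{-c_2K}$.

**Lower bound in part 3.** Take $\alpha_1=\beta_1=3\epsilon/2$, and let all other increments equal $\epsilon$. The observed law depends only on the values of $\psi$ on $\Lambda=\epsilon\{0,\tfrac32,3,4,\dots,2K+1\}$, which has $2K+1$ points.

The function $F(w)=\prod_{\zeta\in\Lambda}(e^{-w}-e^{-\zeta})$ is the Laplace transform of a signed measure $\mu_+-\mu_-$ on $\{0,\dots,2K+1\}$. This measure has mass zero and total variation at most $2^{2K+1}$. Let $\delta=\frac12(2e)^{-(2K+1)}$, and complete $\delta\mu_+$ and $\delta\mu_-$ to probability measures by an atom at $1$. Both frailties lie in $\mathcal F_{\exp}$. Their transforms differ by $\delta F$, so the observed laws coincide.

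The $k$-th nearest point of $\Lambda$ to $u_K=(K+\frac12)\epsilon$ is at distance at least $k\epsilon/4$. Hence
$$|S-\tilde S|=\delta|F(u_K)|\ge\delta\,(c\epsilon)^{2K+1}(2K+1)!\ge e^{-c_1K}.\qquad∎$$

### A.4 Proof of Theorem 6.1

We use two lemmas.

**Lemma A.4.** *The function $\Phi$ is $C^1$ on $\mathcal Z^K$. It satisfies $|\nabla_i\Phi|\lesssim\epsilon$ and*
$$|\Phi(z+v)-\Phi(z)-\nabla\Phi(z)\cdot v|\lesssim\|v\|_2^2\qquad(z,\,z+v\in\mathcal Z^K).$$

*Proof.* Dots denote derivatives along $t\mapsto z+tv$. Call $f$ *tame* if $|f|\lesssim1$, $|\dot f|\lesssim\|v\|_1$ and $|\ddot f|\lesssim\|v\|_2^2$. Since $\|v\|_1\le\|v\|_2$, products and exponentials of tame functions are tame. By the product rule, so is $\epsilon\sum_jf_jb_j$, if the $f_j$ are uniformly tame and each $b_j$ is local to block $j$.

The quantity $\epsilon^{-1}\log q_j'(Y_j)$ is local. It follows in turn that $Y_j$, $\log\sigma_j$, $\sigma_j$, $\hat\chi(Y_j)$ and $\hat u$ are tame. They are also analytic in $z$.

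Write $G(y,z)=\hat\chi(y)$. On $I_j$,
$$G=\hat\chi(Y_{j-1})+\sigma_{j-1}\{y-Y_{j-1}+\epsilon^2Q_j(\xi)\}.$$
For fixed $y$ we have $\epsilon|\dot\xi|\lesssim\|v\|_1$ and $\epsilon|\ddot\xi|\lesssim\|v\|_2^2$. Also $\epsilon|v_i|\le\|v\|_1$. Therefore
$$\partial_yG\asymp1,\qquad|\partial_y^2G|\lesssim1,\qquad|\dot G|+|\partial_y\dot G|\lesssim\|v\|_1,\qquad|\ddot G|\lesssim\|v\|_2^2.$$

Adjacent formulas for $G$ agree on the surface $y=Y_j(z)$, and so do their $y$-derivatives. Hence their full gradients agree there, and $G$ is $C^1$. By the implicit function theorem, the root $y^*$ of $G(y^*,z)=\hat u$ is $C^1$, with $|\dot y^*|\lesssim\|v\|_1$.

Each $\hat\chi(Y_j)-\hat u$ is analytic in $t\in[0,1]$. So $[0,1]$ splits into finitely many intervals, on each of which $y^*$ stays in a single $I_j$. Differentiating twice on these intervals gives $|\ddot y^*|\lesssim\|v\|_2^2$. Since $\dot y^*$ is continuous and $\Phi=e^{-y^*}$, both claims follow. ∎

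The next lemma is a standard local polynomial bound (cf. [16]).

**Lemma A.5.** *Let $X$ have a density with values in $[1/B,B]$, and let $D\in\{0,1\}$ satisfy $\mathbb P(D=1\mid X)\ge1/B$. Suppose that $\mathbb E[V^2\mid X,D=1]\lesssim M$ with $M\ge1$. Suppose also that $|\mathbb E[V\mid X,D=1]-\mu(X)|\le\delta$ with $\|\mu\|_{C^\gamma}\lesssim1$. From $n$ copies of $(X,D,V)$, a local polynomial estimator achieves*
$$\mathbb E|\hat\mu-\mu(x_0)|\lesssim\delta+(M/n)^\kappa.$$

*Proof.* If $M>n$, return zero. Otherwise put $b=(M/n)^{1/(2\gamma+d)}$. Fit a polynomial of degree less than $\gamma$ in $(X-x_0)/b$ to the points with $D=1$ and $\|X-x_0\|_\infty\le b/2$.

The Gram matrix, divided by $nb^d$, has expectation at least $cI$, and its entries have variance $O(1/(nb^d))$. Return zero if its least eigenvalue is below $c/2$. By Chebyshev's inequality, this has probability $O(1/(nb^d))=O(b^{2\gamma})$.

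Otherwise the fitted intercept is $\sum_k\ell_kV_k$. The weights reproduce polynomials, vanish outside the window, and are $O(1/(nb^d))$. The expected absolute error is therefore $O(\delta+b^\gamma+\sqrt{M/(nb^d)})$. ∎

*Proof of Theorem 6.1.* Let $\pi_1=\pi$ and $\pi_0=1-\pi$. We have $\mathbb E[N_i\mid X,A]=p_{i-1}z_i$. So $\mathbb E[\varphi(Z,\hat\eta)\mid X]$ is the difference between $a=1$ and $a=0$ of
$$\Phi(\hat z)+\sum_i\frac{\pi_ap_{i-1}}{\hat\pi_a\hat p_{i-1}}\,\nabla_i\Phi(\hat z)\cdot(z_i-\hat z_i).$$
By Lemma A.2(a), the ratio equals $1+O(|\hat\pi-\pi|+\|\hat z-z\|_1)$, uniformly in $i$. By Lemma A.4, the display equals $\Phi(z)+O(r^2)$. This is the first bound in (7).

Since $|\nabla_i\Phi|\lesssim\epsilon$, we have $|\varphi|\lesssim1+K\mathbf 1(\text{tie})$. A tie has conditional probability $\epsilon^2\sum_ip_{i-1}z_i^{SG}\lesssim\epsilon$. This gives the second bound.

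The derivative of $\mathcal L$ in a direction $\hat g-g$ is $-2\mathbb E[(\varphi-g)(\hat g-g)]$. By (7), it changes by $O(t^2)$ along $\eta+t(\hat\eta-\eta)$, which proves orthogonality. For the last claim, condition on $\hat\eta$ and apply Lemma A.5 with $D=1$, $\mu=\tau$ and $M=K$. Theorem 5.1 and (7) give $\delta\lesssim K^{-s}+\sup_xr(x)^2$. ∎

### A.5 Proof of Theorem 6.2

**Lower bounds.** We use Le Cam's two-point bound [16, Chapter 2]: if two sample laws have bounded Kullback–Leibler divergence, the minimax absolute error is at least a constant times the difference of their targets. Let $X$ be uniform and $\pi=1/2$. Let the control arm follow Lemma A.3 with $\theta=0$, and generate the potential outcomes independently of $A$ given $X$.

First, place the pairs from Theorem 5.2 in the treated arm, constant in $x$. The sample laws coincide. This gives the terms $K^{-s}$ and $K^{-s-6/B}$, and also the claim without $\Delta^G$.

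Second, use Lemma A.3 in the treated arm. Compare $\theta\equiv0$ with
$$\theta(x)=c\,b^\gamma\phi((x-x_0)/b),\qquad b=\min\{1,(K/n)^{1/(2\gamma+d)}\},$$
where $\phi$ is smooth and compactly supported, with $0\le\phi\le1=\phi(0)$. By Lemma A.3(d), both distributions are admissible for small $c$. The divergence is $O(n\epsilon b^{2\gamma+d})=O(1)$. The targets differ by at least a constant times $b^\gamma=\min\{1,(K/n)^\kappa\}$.

**Upper bound.** We may assume $K_0\le K\le n$, since otherwise the zero estimator suffices. Put $t_n=(K/n)^\kappa$, fix an arm $a$, and write $z=z(x_0,a)$. By Theorem 5.1, it suffices to estimate $\Phi(z)$ with expected error $O(t_n)$.

**Step 1: treating the slopes as free parameters.** Define
$$\varrho(z,\tilde z)=\epsilon\sum_i\big(|z_i^S-\tilde z_i^S|+|z_i^G-\tilde z_i^G|+\epsilon|z_i^{SG}-\tilde z_i^{SG}|\big).$$
A tie-free quantity has derivatives $O(\epsilon)$ in the tie coordinates. Hence $\epsilon$ times a sum of tie-free quantities, one per block, is uniformly Lipschitz in $\varrho$.

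Fix a compact interval $\Sigma\subset(0,\infty)$ containing all the slopes $\sigma_j$ of Lemma A.2. For arbitrary $\sigma_0,\dots,\sigma_{J-1}\in\Sigma$, define $\Phi(z,\sigma)$ by (5) and (6). We claim that
$$|\Phi(z,\sigma)-\Phi(\tilde z,\tilde\sigma)|\lesssim\varrho(z,\tilde z)+\epsilon\sum_j|\sigma_j-\tilde\sigma_j|=:\mathcal D.\tag{9}$$

To see this, write points as $y(j,\vartheta)=Y_{j-1}+\vartheta(Y_j-Y_{j-1})$ with $\vartheta\in[0,1]$. By Lemma A.2, each of $y(j,\vartheta)$, $\hat\chi(y(j,\vartheta))$ and $\hat u$ is $\epsilon$ times a sum of tie-free quantities, with coefficients $1$ or $\sigma_l$. The bounds on these quantities are uniform in $\vartheta$. So each of the three changes by $O(\mathcal D)$ between the two arguments.

Choose $(j,\vartheta)$ to represent the root of $\hat\chi=\hat u$ for the first argument. For the second argument, the same $(j,\vartheta)$ solves this equation up to $O(\mathcal D)$. Since $\hat\chi'\gtrsim1$, the two roots differ by $O(\mathcal D)$. This proves (9).

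**Step 2: the log-slopes are almost linear in the ties.** By Lemma A.2(c), the local quantity $\epsilon^{-1}\log q_j'(Y_j)$ is affine in the tie coordinates at $\epsilon=0$. Subtracting its linear part leaves a tie-free quantity. Thus
$$\log\sigma_j(z)=\Gamma_j(z)+\epsilon\sum_{i\le\max\mathcal B_j}\omega_i(z)\,z_i^{SG},\tag{10}$$
where $\Gamma_j$ is uniformly Lipschitz in $\varrho$, and the $\omega_i$ are local and do not involve tie coordinates.

**Step 3: preliminary estimates.** By Lemma A.2(a), $y_i$ is $\epsilon$ times a sum of uniformly smooth functions of $z_1,\dots,z_i$. So $p_{i-1}(\cdot,a)$ and $(p_{i-1}z_i)(\cdot,a)$ have bounded $C^\gamma$ norms.

On the first half of the sample, estimate them at $x_0$ by Lemma A.5 with $D=\mathbf 1(A=a)$. The responses are $\mathbf 1(\widetilde T\ge i)$ and the three coordinates of $N_i$, for which $M=1,K,K,K^2$. Clip $\hat p_{i-1}$ to $[c,1]$, divide, and project onto $\mathcal Z$ to obtain $\hat z_i$. Since $\epsilon(K^2/n)^\kappa\le t_n$,
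$$\mathbb E\varrho(\hat z,z)+\epsilon\sum_i\mathbb E|\hat p_{i-1}-p_{i-1}|\lesssim t_n.\tag{11}$$

**Step 4: pooling the ties.** Condition on the first half. On the second half, consider the response
$$V_j=\epsilon\sum_{i\le\max\mathcal B_j}\frac{\omega_i(\hat z)}{\hat p_{i-1}}\,N_i^{SG},$$
where $N_i^{SG}$ is the third coordinate of $N_i$. The ratios are now bounded constants. So the regression function of $V_j$ in arm $a$ has bounded $C^\gamma$ norm. Also $|V_j|\lesssim K\mathbf 1(\text{tie})$, so its conditional second moment is $O(K)$. Lemma A.5 gives an estimate $\hat V_j$, with expected error $O(t_n)$, of
$$\epsilon\sum_{i\le\max\mathcal B_j}\omega_i(\hat z)\,\frac{p_{i-1}}{\hat p_{i-1}}\,z_i^{SG}.$$

By (10) and (11), $\mathbb E|\Gamma_j(\hat z)+\hat V_j-\log\sigma_j(z)|\lesssim t_n$, uniformly in $j$. Let $\hat\sigma_0=1$, and let $\hat\sigma_j$ be $\exp\{\Gamma_j(\hat z)+\hat V_j\}$ clipped to $\Sigma$. Then (9) yields
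$$\mathbb E|\Phi(\hat z,\hat\sigma)-\Phi(z)|\lesssim t_n.$$
Taking the difference between the two arms completes the proof. ∎

## Appendix B: Discussion

**Limitations.** Both statuses must be ascertained in the last observed period. This is plausible for nonfatal events assessed at visits, but usually not when death makes later withdrawal undefined. The Archimedean structure is a substantive assumption. In particular, a frailty must act proportionally on both hazards and must not confound treatment. We assume per-period hazards of order $1/K$, so we do not address the low-overlap regimes of [1]. The constants, including $K_0$, are not optimized, and we have not evaluated the learner on data. For $\mathcal F_s$ with fixed $B$, the upper and lower identification exponents differ by $6/B$.

**Broader impact.** Studies often code a simultaneous event and withdrawal as an event only. By Theorem 5.2, this convention can enlarge the identified set from exponentially small to constant width. Where both statuses are known, both should be retained.

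**Conclusion.** With recorded ties, non-informative censoring can be replaced by an unspecified shared frailty or smooth Archimedean dependence. The price is an identification error that vanishes as the number of periods grows, and an effective sample size of $n/K$.
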